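# A Short Convergence Proof for Majorization Minimization by Coordinate Descent in Concave Penalized Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The majorization minimization by coordinate descent (MMCD) algorithm of Jiang and Huang fits generalized linear models with concave penalties. Its convergence theorem asserts that the iterates always tend to a local minimum. We show that this is false as printed, and give a short proof of a corrected theorem. Under the original hypotheses, every limit point satisfies a global inequality that implies the stationarity condition by which Jiang and Huang define a minimum. For a piecewise analytic penalty, the whole sequence converges as soon as it has a limit point. Examples show that none of these qualifications can be dropped. The proof uses no subdifferential calculus. Its only non-elementary input is the classical Łojasiewicz inequality for analytic functions. For linear regression with the SCAD or MCP penalty, even that input reduces to linear algebra, and convergence holds for all data and all initial values.

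**Keywords:** coordinate descent, logistic regression, Łojasiewicz inequality, minimax concave penalty, smoothly clipped absolute deviation penalty

## 1 Introduction

Concave penalties are a standard tool for selecting variables in high-dimensional regression. The best known are the smoothly clipped absolute deviation (SCAD) penalty (Fan and Li (2001)) and the minimax concave penalty (MCP) (Zhang (2010)). The resulting criteria are nonsmooth and typically nonconvex, and their level sets can be unbounded. All three features complicate the study of the algorithms that minimize them.

Much is known about coordinate descent for such criteria. Tseng (2001) gave conditions under which limit points are stationary, and Razaviyayn, Hong and Luo (2013) extended this theory to majorized updates. Breheny and Huang (2011) and Mazumder, Friedman and Hastie (2011) studied concave penalized least squares. Convergence of the whole sequence is usually derived from the nonsmooth Kurdyka–Łojasiewicz (KL) property (Attouch, Bolte and Svaiter (2013); Xu and Yin (2017)). Jiao, Li, Liu and Lu (2021) took this route for least squares with SCAD and MCP. They assumed that a limit point exists and asked whether the assumption can be removed.

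Jiang and Huang (2012), abbreviated JH below, introduced the MMCD algorithm for generalized linear models (GLMs). Their Theorem 1 states that its iterates converge to a local minimum. That statement cannot be proved literally, because it fails in three ways: the iterates may tend to infinity, they may stay bounded without converging, and they may stop at a saddle point. The last failure is partly one of terminology, since the appendix of JH defines a minimum by a first-order condition.

We prove the theorem with that meaning of minimum, and with one added hypothesis for each of the other two failures. The argument rests on two observations. First, summing the inequalities that define the updates gives a lower bound for the criterion around each iterate, from which stationarity follows at once. Second, along a subsequence on which each coordinate is constant or strictly monotone, the moving coordinates avoid the knots of the penalty. The criterion can then be treated as a single analytic function.

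Section 2 fixes the notation. Section 3 states the theorem and compares its proof with earlier ones. Section 4 treats linear and logistic regression and answers the question of Jiao *et al* (2021). Section 5 gives the counterexamples, and Section 6 concludes. The proof of the theorem is in the Appendix and does not depend on Sections 4 and 5.

## 2 The Concave Penalized Criterion for GLMs

Let $X$ be the $n\times(p+1)$ design matrix, with rows $x_i^T$ and columns $x^0,\dots,x^p$. The column $x^0$ consists of ones, and $\|x^j\|^2=n$ for all $j$. Here $\|\cdot\|$ is the Euclidean norm or its operator norm. The loss and the criterion are

$$
\ell(\beta)=\frac1n\sum_{i=1}^n\{\psi(x_i^T\beta)-y_ix_i^T\beta\},\qquad Q(\beta)=\ell(\beta)+\sum_{j=0}^p\rho_j(\beta_j),
$$

where $\rho_0=0$ and $\rho_j=\rho$ for $j\ge1$. The cumulant function $\psi$ is finite on $\mathbb R$. Up to scaling it is the logarithm of a Laplace transform, so $\ell$ is convex and real analytic.

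Call $\beta^*$ *stationary* if

$$
\liminf_{t\downarrow0}\frac{Q(\beta^*+th)-Q(\beta^*)}{t}\ge0\quad\text{for all }h\in\mathbb R^{p+1}. \tag{1}
$$

This is the definition of a minimum in equation (23) of JH.

Call $\rho$ *piecewise analytic* if, on each side of each $t_0\in\mathbb R$, it agrees near $t_0$ with a convergent power series in $t-t_0$. The two series may differ. The Lasso, SCAD and MCP penalties have this property, being piecewise polynomials of degree at most two. SCAD and MCP, with parameters $\lambda>0$ and $\gamma$, are moreover constant for $|t|\ge\gamma\lambda$. For MCP, $\rho(t)=\lambda|t|-t^2/(2\gamma)$ when $|t|\le\gamma\lambda$.

## 3 Convergence of the MMCD Algorithm

### 3.1 The Algorithm

We use the following hypotheses of JH.

(a) There is $M>0$ such that $\nabla_j^2\ell(\beta)\le M$ for all $\beta$ and $j$.

(b) The penalty $\rho$ is even, is differentiable on $[0,\infty)$ with $\rho'\ge0$, and satisfies $\inf_{t>0}\rho''(t)>-M$.

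SCAD and MCP have no second derivative at their knots. We therefore read the last requirement in the usual weak sense: for some $\mu\in(0,M]$, the function $\rho'(t)+(M-\mu)t$ is nondecreasing on $[0,\infty)$. The remaining hypotheses of JH (data in a compact set, distinct columns and bounded $\rho'$) will not be needed.

Cycle $m\ge1$ takes $\beta^{m-1}$ to $\beta^m$ through the points

$$
\beta^{m,j}=(\beta_0^m,\dots,\beta_{j-1}^m,\beta_j^{m-1},\dots,\beta_p^{m-1})^T,\qquad j=0,\dots,p+1.
$$

With $g_j=\nabla_j\ell(\beta^{m,j})$, the new coordinate $\beta_j^m$ is the minimizer of

$$
q_j(t)=g_j(t-\beta_j^{m-1})+\frac M2(t-\beta_j^{m-1})^2+\rho_j(t). \tag{2}
$$

By (b), the even function $\rho_j(t)+(M-\mu)t^2/2$ is convex and nondecreasing on $[0,\infty)$, hence convex on $\mathbb R$. Thus $q_j$ is $\mu$-strongly convex. Its minimizer is unique, and

$$
q_j(t)-q_j(\beta_j^m)\ge\frac\mu2(t-\beta_j^m)^2\quad\text{for all }t. \tag{3}
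$$

### 3.2 Convergence Analysis

**Theorem 1.** *Assume (a) and (b), and let $\{\beta^m\}$ be the MMCD sequence from any initial value.*

*(i) Every limit point $\beta^*$ satisfies*

$$
Q(\beta^*+h)\ge Q(\beta^*)-\frac M2\|h\|^2\quad\text{for all }h\in\mathbb R^{p+1}, \tag{4}
$$

*and is therefore stationary. If $\beta^*$ is an isolated stationary point, then $\beta^m\to\beta^*$.*

*(ii) If $\rho$ is piecewise analytic and $\{\beta^m\}$ has a limit point, then $\sum_m\|\beta^m-\beta^{m-1}\|<\infty$. In particular, $\beta^m$ converges to a point satisfying (4).*

*(iii) If $\rho$ is piecewise analytic and constant for large $|t|$, then the conclusion of (ii) holds whenever $\{X\beta^m\}$ has a limit point.*

By (1), the limit is a local minimizer in the ordinary sense whenever $Q$ is convex near it.

The proof is given in the Appendix. Parts (ii) and (iii) use the following classical fact once.

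**Łojasiewicz's inequality** (Łojasiewicz (1963, 1965)). *If $F$ is real analytic near $z\in\mathbb R^d$, there are $c>0$ and $\theta\in(0,1)$ such that*

$$
|F(v)-F(z)|^\theta\le c\,\|\nabla F(v)\|\quad\text{for all }v\text{ near }z. \tag{5}
$$

For a polynomial $F$ of degree at most two, (5) is elementary, with $\theta=1/2$. It is trivial if $\nabla F(z)\ne0$. Otherwise, in suitable orthonormal coordinates centered at $z$, we have $F-F(z)=\frac12\sum a_it_i^2$ and $\|\nabla F\|^2=\sum a_i^2t_i^2$.

### 3.3 Comparison with existing proofs

JH follow Mazumder, Friedman and Hastie (2011). They obtain descent from second-order expansions of both loss and penalty, treat the intercept separately, and pass to the limit in directional derivatives case by case. They then infer boundedness and uniqueness of the limit point from their descent inequalities (48) and (49). Examples 1 and 3 below show that both inferences are invalid. In our proof, the valid part of that argument is replaced by two substitutions in (3).

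The simplest rigorous route to whole-sequence convergence that we know is the KL method. Its closest instances are Xu and Yin (2017, Theorem 2.7) and Jiao *et al* (2021). After proving descent, one bounds an element of the limiting subdifferential of $Q$. One then imports the nonsmooth KL property, either from subanalytic geometry (Bolte, Daniilidis and Lewis (2007)) or, for least squares, from error bounds and a calculus of exponents (Li and Pong (2018)). A general convergence theorem finishes the argument.

Here Lemma 1 replaces the subdifferential calculus, and the subsequence argument of Lemma 2 replaces the nonsmooth KL theorem. The final summation is written out in a few lines. The same argument gives (iii), where the cited results need a limit point of $\{\beta^m\}$.

Several ingredients are borrowed.

- Passing to the limit in a surrogate inequality is as in Razaviyayn, Hong and Luo (2013) and Xu and Yin (2017).
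- The argument for isolated limit points is due to Ostrowski (1966).
- The final summation is that of Attouch and Bolte (2009); see also Absil, Mahony and Andrews (2005).
- Working on one piece of the penalty at a time is related to the rule of Li and Pong (2018) for minima of finitely many functions.
- Replacing iterates by bounded vectors with the same linear predictor is used for convex problems by Luo and Tseng (1992) and Khare and Rajaratnam (2014).

## 4 The Theorem for Penalized Linear and Logistic Regression

In this section $\rho$ is SCAD with $\gamma>1+1/M$, or MCP with $\gamma>1/M$. We use the fact that $Q(\beta^m)\le Q(\beta^0)$, which is part of Lemma 1.

### 4.1 Linear regression

Here $\psi(t)=t^2/2$ and $M=1$, so MMCD is exact cyclic coordinate minimization.

**Corollary 1.** *In the linear model, for every data set and every initial value, the iterates converge to a point satisfying (4).*

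*Proof.* Up to a constant, $\ell(\beta)=\|y-X\beta\|^2/(2n)$. Since $\rho\ge0$ and $Q(\beta^m)\le Q(\beta^0)$, the sequence $\{X\beta^m\}$ is bounded. Apply Theorem 1(iii). □

No rank condition is imposed, so $p\gg n$ is allowed. The function to which the Appendix applies (5) is quadratic in this case, so the entire proof is elementary. It is unchanged if the intercept is omitted. The limit point assumption of Jiao *et al* (2021) can therefore be removed.

### 4.2 Logistic regression

Here $\psi(t)=\log(1+e^t)$, $y_i\in\{0,1\}$ and $M=1/4$. Say that a set of columns *separates* the data if its span contains a nonzero $\eta$ with $(2y_i-1)\eta_i\ge0$ for all $i$. This is complete or quasi-complete separation in the sense of Albert and Anderson (1984).

**Corollary 2.** *In the logistic model, the iterates converge to a point satisfying (4), provided that no set consisting of the intercept and at most $Q(\beta^0)/\rho(\gamma\lambda)$ predictors separates the data.*

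*Proof.* Suppose they do not converge. Then $\|X\beta^m\|\to\infty$ by Theorem 1(iii). Each observation's loss and each penalty term is nonnegative. Hence $J_m=\{j\ge1:|\beta_j^m|>\gamma\lambda\}$ has at most $Q(\beta^0)/\rho(\gamma\lambda)$ elements.

Along a subsequence, $J_m$ is a fixed set $J$ and $X\beta^m/\|X\beta^m\|$ tends to a unit vector $\eta$. The penalized coefficients outside $J$ are bounded, so $\eta$ lies in the span of $x^0$ and $\{x^j:j\in J\}$. Finally,

$$
(1-2y_i)x_i^T\beta^m\le\psi(x_i^T\beta^m)-y_ix_i^T\beta^m\le nQ(\beta^0).
$$

Dividing by $\|X\beta^m\|$ and passing to the limit gives $(2y_i-1)\eta_i\ge0$, contrary to the hypothesis. □

## 5 Further examples: why the statement must be corrected

Each example satisfies all the hypotheses of Theorem 1 of JH.

### 5.1 A limit point need not exist

Separation is a known obstacle for these penalties; see Breheny and Huang (2015).

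**Example 1.** Take the logistic model with $n=2$, $p=1$, $x^1=(1,-1)^T$ and $y=(1,0)^T$, and MCP with $\lambda=1/5$ and $\gamma=5$. The derivative $\nabla_0\ell$ is strictly increasing in $\beta_0$ and vanishes at $\beta_0=0$. So a stationary point must have $\beta_0=0$, and there $\nabla_1\ell=-1/(1+e^{\beta_1})$.

For $\beta_1\le1$ this is below $-1/5$, while the right derivative of $\rho$ is at most $1/5$. For $\beta_1>1$ it is negative, while $\rho'=0$. Thus $Q$ has no stationary point. By Theorem 1(i), $\|\beta^m\|\to\infty$ from every initial value.

### 5.2 The limit need not be a local minimizer

Huang *et al* (2021) observed that a coordinate-wise minimizer of an MCP criterion need not be a local minimizer. The algorithm can reach such a point from an open set of initial values containing the origin.

**Example 2.** Take the linear model with $p=2$, and MCP with $\lambda=1$ and $\gamma=2$. Let the response and the predictors be centered, with

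$$
(x^1)^Tx^2/n=-3/4,\qquad (x^1)^Ty/n=1/4,\qquad (x^2)^Ty/n=3/2.
$$

The intercept is updated to zero. Put $\tau_1=\frac14+\frac34\beta_2$ and $\tau_2=\frac32+\frac34\beta_1$. When $|\tau_j|\le2$, the update of $\beta_j$ is $2\,\mathrm{sgn}(\tau_j)(|\tau_j|-1)_+$. Hence $|\beta_2^0|\le1$ implies $\beta^m=(0,0,1)^T$ for all $m\ge1$. However,

$$
Q(0,t,1+t)-Q(0,0,1)=-t^2/4\qquad(0\le t\le1).
$$

### 5.3 Bounded iterates need not converge

Bolte and Pauwels (2020) constructed nonconvergent coordinate descent sequences for general smooth convex functions. To show that piecewise analyticity cannot be dropped from Theorem 1, we need an example of penalized regression form.

**Example 3.** *There are a linear model of full column rank and a penalty, concave and $C^2$ on $[0,\infty)$ and eventually constant, for which an MMCD sequence is bounded and does not converge.*

*Step 1: a nonconvergent gradient sequence.* For $0<\varepsilon\le1$ put

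$$
w_m=m^{-1/3}\cos(\log m),\quad v_m=m^{-1/4},\quad u_m=v_m+w_m,\quad s_m=-\varepsilon\sum_{k<m}w_k^3.
$$

By comparison with an integral, the last sum differs from $\sin(\log m)-\frac13\sin^3(\log m)$ by a convergent sequence. So $s_m$ is bounded and does not converge.

Let $D$ denote the forward difference. Since $Dw_m=O(m^{-4/3})$, we have $Du_m\sim Dv_m\sim-\frac14m^{-5/4}$. It follows that $D^2u_m$ and $D^2v_m$ are $o(m^{-5/4})$. Also $D(s_mw_m^2)=O(m^{-5/3})$. Thus $u_m$ eventually decreases strictly to zero, and

$$
a_m=-Du_m-3\varepsilon s_mw_m^2
$$

satisfies $a_m\to0$ and $Da_m/Du_m\to0$.

For a large $m_0$, define $f_1'$ on $(0,u_{m_0}]$ by

$$
f_1'(u_m+tDu_m)=a_m+(3t^2-2t^3)Da_m,\qquad 0\le t\le1,\ m\ge m_0,
$$

and extend it continuously by constants. The derivative $f_1''$ vanishes at the nodes and is at most $\frac32|Da_m/Du_m|$ in absolute value on the $m$th interval. Hence $f_1\in C^2(\mathbb R)$, and $\sup|f_1''|\to0$ as $m_0\to\infty$. Construct $f_2$ in the same way, with $f_2'(v_m)=-Dv_m+3\varepsilon s_mw_m^2$. For $m\ge m_0$, the points $z^m=(s_m,u_m,v_m)^T$ then satisfy

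$$
z^{m+1}=z^m-\nabla H(z^m),\qquad H(s,u,v)=\varepsilon s(u-v)^3+f_1(u)+f_2(v). \tag{6}
$$

*Step 2: passage to coordinate minimization.* With $w=u-v$,

$$
48sw^3=(s+2w)^4-(s-2w)^4-2(s+w)^4+2(s-w)^4.
$$

So $H(z)=\sum_{k=1}^6\chi_k(c_k^Tz)$ for univariate functions $\chi_k$ and fixed vectors $c_k$, which we scale so that $\sum\|c_k\|^2\le1$. Append the three columns of $(I-\sum c_kc_k^T)^{1/2}$ as $c_7,c_8,c_9$, with $\chi_k=0$. The $9\times3$ matrix $B$ with rows $c_k^T$ then satisfies $B^TB=I$.

The points $z^m$ lie in a ball independent of $\varepsilon$. We may therefore multiply the four quartics by fixed smooth cutoff functions without affecting the recursion in (6). Taking $\varepsilon$ small and then $m_0$ large gives $|\chi_k''|\le1/3$ on $\mathbb R$ for all $k$. Let $\varphi_k'$ be the inverse of $t\mapsto t-\chi_k'(t)$, so that $3/4\le\varphi_k''\le3/2$. Define

$$
G(\xi,z)=\sum_{k=1}^9\varphi_k(\xi_k)-\xi^TBz+\tfrac12\|z\|^2.
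$$

A cycle of coordinate minimization first sets $\xi_k=c_k^Tz-\chi_k'(c_k^Tz)$. It then replaces $z$ by $B^T\xi=z-\nabla H(z)$. Started from $z^{m_0}$, it produces a bounded nonconvergent sequence in $\mathbb R^{12}$.

*Step 3: passage to regression.* Translate the twelve variables and call them $\beta_1,\dots,\beta_{12}$. Choose the translation so that the coordinates of this sequence stay in the interiors of disjoint compact intervals $I_1,\dots,I_{12}\subset(0,\infty)$. Take $n=13$ and centered predictors whose matrix of inner products, divided by $n$, is the positive definite matrix

$$
\begin{pmatrix}I&-B/2\\-B^T/2&I\end{pmatrix}.
$$

The function $\frac12\nabla_j^2G-1$ depends only on $\beta_j$ and takes values in $[-5/8,-1/4]$. Choose a continuous, compactly supported $\rho'':[0,\infty)\to[-5/8,0]$ that equals it on $I_j$ for each $j$. Set $\rho'(t)=-\int_t^\infty\rho''$ and $\rho(0)=0$, and extend $\rho$ evenly. Then (a) and (b) hold with $M=1$.

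On $\prod_jI_j$, the functions $Q(0,\cdot)$ and $G/2$ have the same Hessian, so their gradients differ by a constant vector. The predictors are linearly independent, so a suitable centered $y$ makes this vector zero. The intercept stays at zero, and $Q$ is strictly convex in each coordinate. Hence MMCD reproduces the translated sequence of Step 2. □

## 6 Concluding Remarks

The hypotheses of JH imply that all limit points of the MMCD algorithm are stationary, and this follows directly from (3). They do not imply convergence. For SCAD and MCP, the penalties for which the algorithm was designed, Theorem 1 gives a complete alternative: either the iterates converge to a stationary point, or $\|X\beta^m\|\to\infty$. The second case never occurs in linear regression, and it requires separation in logistic regression.

The theorem does not say which stationary point is reached. Example 2 shows that a random initial value does not by itself exclude saddle points. Whether they are avoided for generic data is a question we have not addressed.

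## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005) Convergence of the iterates of descent methods for analytic cost functions. *SIAM J Optim* **16**(2), 531–547.

Albert, A., and Anderson, J. A. (1984) On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* **71**(1), 1–10.

Attouch, H., and Bolte, J. (2009) On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math Program* **116**, 5–16.

Attouch, H., Bolte, J., and Svaiter, B. F. (2013) Convergence of descent methods for semi-algebraic and tame problems. *Math Program* **137**, 91–129.

Bolte, J., Daniilidis, A., and Lewis, A. (2007) The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J Optim* **17**(4), 1205–1223.

Bolte, J., and Pauwels, E. (2020) Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.

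Breheny, P., and Huang, J. (2011) Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. *Ann Appl Stat* **5**(1), 232–253.

Breheny, P., and Huang, J. (2015) Group descent algorithms for nonconvex penalized linear and logistic regression models with grouped predictors. *Stat Comput* **25**, 173–187.

Fan, J., and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *J Am Stat Assoc* **96**(456), 1348–1360.

Huang, J., Jiao, Y., Jin, B., Liu, J., Lu, X., and Yang, C. (2021) A unified primal dual active set algorithm for nonconvex sparse recovery. *Stat Sci* **36**(2). arXiv:1310.1147.

Jiang, D., and Huang, J. (2012) Majorization minimization by coordinate descent for concave penalized generalized linear models. Technical report, University of Iowa, May 2, 2012. Later published in *Stat Comput* **24**(5) (2014), 871–883. Statements and equation numbers cited here are those of the 2012 version.

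Jiao, Y., Li, D., Liu, M., and Lu, X. (2021) Coordinate descent for MCP/SCAD penalized least squares converges linearly. arXiv:2109.08850.

Khare, K., and Rajaratnam, B. (2014) Convergence of cyclic coordinatewise $\ell_1$ minimization. arXiv:1404.5100.

Li, G., and Pong, T. K. (2018) Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found Comput Math* **18**, 1199–1232.

Łojasiewicz, S. (1963) Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, Paris, 87–89.

Łojasiewicz, S. (1965) *Ensembles semi-analytiques.* IHÉS, Bures-sur-Yvette.

Luo, Z.-Q., and Tseng, P. (1992) On the convergence of the coordinate descent method for convex differentiable minimization. *J Optimiz Theory App* **72**(1), 7–35.

Mazumder, R., Friedman, J., and Hastie, T. (2011) SparseNet: coordinate descent with nonconvex penalties. *J Am Stat Assoc* **106**(495), 1125–1138.

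Ostrowski, A. M. (1966) *Solution of Equations and Systems of Equations*, 2nd ed. Academic Press, New York.

Razaviyayn, M., Hong, M., and Luo, Z.-Q. (2013) A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J Optim* **23**(2), 1126–1153.

Tseng, P. (2001) Convergence of a block coordinate descent method for nondifferentiable minimization. *J Optimiz Theory App* **109**(3), 475–494.

Xu, Y., and Yin, W. (2017) A globally convergent algorithm for nonconvex optimization based on block coordinate update. *J Sci Comput* **72**, 700–734. Numbering as in arXiv:1410.1386.

Zhang, C. H. (2010) Nearly unbiased variable selection under minimax concave penalty. *Ann Stat* **38**(2), 894–942.

## 7 Appendix

We establish two lemmas and then deduce Theorem 1. Write $d_m=\|\beta^m-\beta^{m-1}\|$ and $C=2M(p+1)$.

**Lemma 1.** *Under (a) and (b), for all $m\ge1$ and $h\in\mathbb R^{p+1}$,*

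$$
Q(\beta^{m-1})-Q(\beta^m)\ge\frac\mu2d_m^2, \tag{7}
$$

$$
Q(\beta^m+h)-Q(\beta^m)\ge-Cd_m\|h\|-\frac M2\|h\|^2. \tag{8}
$$

*Proof.* Let $\Delta=\beta^m-\beta^{m-1}$. By (a), and then (3) with $t=\beta_j^{m-1}$,

$$
Q(\beta^{m,j})-Q(\beta^{m,j+1})\ge q_j(\beta_j^{m-1})-q_j(\beta_j^m)\ge\frac\mu2\Delta_j^2.
$$

Summing over $j$ gives (7).

Next, (3) with $t=\beta_j^m+h_j$ gives

$$
\rho_j(\beta_j^m+h_j)-\rho_j(\beta_j^m)\ge-(g_j+M\Delta_j)h_j-\frac M2h_j^2.
$$

Sum over $j$ and add the convexity inequality $\ell(\beta^m+h)-\ell(\beta^m)\ge\nabla\ell(\beta^m)^Th$. The left side of (8) is then at least $e^Th-\frac M2\|h\|^2$, where

$$
e_j=\nabla_j\ell(\beta^m)-\nabla_j\ell(\beta^{m,j})-M\Delta_j.
$$

The Hessian of $\ell$ is positive semidefinite with diagonal at most $M$, so all its entries lie in $[-M,M]$. Hence $|e_j|\le2M\sum_k|\Delta_k|$, and so $\|e\|\le Cd_m$. □

Put $A=I$ for parts (i) and (ii) of the theorem, and $A=X$ for part (iii). In every part we may assume that $\{A\beta^m\}$ has a limit point. Then $\ell(\beta^m)$ is bounded along a subsequence, and $\rho\ge\rho(0)$. By (7), $Q(\beta^m)$ decreases to a finite limit $Q^*$, and

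$$
r_m:=Q(\beta^m)-Q^*\downarrow0,\qquad d_m\to0. \tag{9}
$$

**Lemma 2.** *Under the hypotheses of (ii) or (iii), for every $R$ there are $\alpha\in(0,1)$ and $m_0$ such that*

$$
r_m^{1-\alpha}\le d_m\quad\text{whenever }m\ge m_0\text{ and }\|A\beta^m\|\le R.
$$

*Proof.* Otherwise there are indices $m_k\uparrow\infty$ such that, with $b^k=\beta^{m_k}$,

$$
\|Ab^k\|\le R,\qquad d_{m_k}<r_{m_k}^{1-1/k}. \tag{10}
$$

In particular $r_{m_k}>0$. Restrict $k$ to an infinite set on which each coordinate of $b^k$ is constant or strictly monotone. Some coordinate is nonconstant, because $r_{m_k}\to0$.

A nonconstant coordinate either approaches a finite limit strictly from one side or, in case (iii) only, tends to $\pm\infty$. For all large $k$, therefore, $\rho_j$ agrees near $b_j^k$ with one fixed analytic function: its one-sided power series at the limit, or a constant.

Substitute these functions for the $\rho_j$ in $Q$, and freeze the constant coordinates. This defines a function $F$ of the nonconstant coordinates. For large $k$ it agrees with $Q$ when those coordinates vary near $b^k$. Letting $h\to0$ in (8) along those coordinates gives

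$$
F(b^k)=Q^*+r_{m_k},\qquad\|\nabla F(b^k)\|\le Cd_{m_k}. \tag{11}
$$

We may assume that the points in (11) are bounded. In case (ii) they already are. In case (iii), let $T$ be the linear map that sends $v\in\mathbb R^{p+1}$ to $Xv$ together with those $v_j$ for which $\{b_j^k\}$ is bounded. Then $\{Tb^k\}$ is bounded. Also $F$ is invariant under translation by $\ker T$, since the penalties of the unbounded coordinates have been replaced by constants. So (11) is preserved when $b^k$ is replaced by its orthogonal projection on $(\ker T)^\perp$. These projections are bounded, because $T$ is injective on that subspace.

Along a further subsequence, $b^k\to z$. By construction $F$ is analytic near $z$, and $F(z)=Q^*$ by (11). For large $k$, (5), (11) and (10) give

$$
r_{m_k}^\theta\le cC\,d_{m_k}<cC\,r_{m_k}^{1-1/k}.
$$

This is impossible, since $\theta<1$ and $0<r_{m_k}\to0$. □

**Proof of Theorem 1**

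(i) In (8), let $m\to\infty$ along a subsequence converging to $\beta^*$. Since $d_m\to0$ and $Q$ is continuous, we obtain (4), and hence (1).

If $\beta^m\not\to\beta^*$, the iterates cross every sufficiently small sphere about $\beta^*$ infinitely often. As $d_m\to0$, each such sphere contains a limit point, which is stationary. So $\beta^*$ is not isolated.

(ii) and (iii). Fix $R>\liminf\|A\beta^m\|$, and take $\alpha$ and $m_0$ from Lemma 2. Put $K=2/(\mu\alpha)$ and $V_m=d_m+Kr_m^\alpha$, so that $V_m\to0$ by (9).

Suppose that $m\ge m_0$ and $\|A\beta^m\|\le R$. By (7), the concavity of $t^\alpha$, and Lemma 2,

$$
d_{m+1}^2\le\frac2\mu(r_m-r_{m+1})\le Kr_m^{1-\alpha}(r_m^\alpha-r_{m+1}^\alpha)\le d_m\cdot K(r_m^\alpha-r_{m+1}^\alpha).
$$

The arithmetic–geometric mean inequality gives $2d_{m+1}\le d_m+K(r_m^\alpha-r_{m+1}^\alpha)$, that is,

$$
d_{m+1}\le V_m-V_{m+1}. \tag{12}
$$

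Let $W_m=\|A\beta^m\|+\|A\|V_m$. By (12) and the triangle inequality, $W_{m+1}\le W_m$ whenever $m\ge m_0$ and $W_m\le R$. By the choice of $R$, some $m_1\ge m_0$ has $W_{m_1}\le R$. By induction, (12) holds for all $m\ge m_1$, and so

$$
\sum_{m>m_1}d_m\le V_{m_1}<\infty.
$$

Thus $\{\beta^m\}$ converges, and its limit satisfies (4) by part (i). □
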